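# On a one-separation proof of a Tucker-type alternative theorem and necessary conditions for efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Luu and Nguyen's theorem of the alternative for finitely many linear inequalities and equalities on a closed convex cone in a normed space, under their weak\* closedness assumption. The proof has a single separation step, between a polytope and a cone, and uses only the definition of the weak\* topology. Their Kuhn-Tucker conditions with positive multipliers for all objectives follow under the same closedness assumption and an Abadie-type constraint qualification. When the qualification is stated with contingent cones, we assume the objectives Hadamard differentiable, and an example shows that Gâteaux differentiability is not enough.

## 1. Introduction

A multiplier rule for a multiobjective program is usually obtained in two stages. Efficiency and a constraint qualification make certain linear systems inconsistent, and a theorem of the alternative converts this into multipliers. For every objective to receive a positive multiplier, one needs an alternative of Tucker's type [12].

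Maeda [9] carried out this plan for differentiable programs with inequality constraints in finite dimensions. Preda-Chitescu [11] and Giorgi-Jiménez-Novo [4] extended it to weaker notions of differentiability. Luu-Nguyen [8] treated normed spaces and set constraints. Their main result is an alternative theorem [8, Theorem 3.1], from which they derive Kuhn-Tucker conditions [8, Theorem 5.1]. Its proof rests on the Dubovitskii-Milyutin theorem and on a formula for the dual of an intersection of cones, both quoted from [5].

The shortest earlier route known to us is the standard proof of the generalized Farkas lemma, followed by Tucker's summation over the objectives. See Craven-Koliha [2] for that lemma, and Deutsch-Hundal-Zikatanov [3, Theorem 2.4 and Lemma 2.7] for a concise account of the argument. It needs three facts:

- separation in the locally convex space $(X^*,w^*)$;
- the representation of weak\* continuous functionals by vectors of $X$;
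- a second separation, in $X$, which gives the bipolar identity for the constraint cone.

Pouchol-Trélat-Zhang [10] recently gave a different approach to Farkas-type results, in Hilbert spaces, through Fenchel-Rockafellar duality.

The aim of this paper is to replace these three facts by one separation in the normed space $X\times\mathbb R^m$. The separating functional is itself a system of approximate multipliers, and the closedness assumption then gives exact ones. No Farkas lemma, bipolar theorem or formula for the dual of an intersection is used.

The ingredients are classical. Testing a weak\* closure on finitely many vectors is the device behind Goldstine's theorem [1, Lemmas 3.3 and 3.4]. Obtaining positive multipliers from strict separation is familiar from Stiemke's lemma and finite-state arbitrage theory (cf. [6]). The final summation is Tucker's, and the argument of Section 4 is that of [8], [9]. What we contribute is the choice of the two sets to be separated.

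Section 2 fixes the notation. Section 3 proves the alternative theorem, and Section 4 passes from efficiency to inconsistent linear systems. Section 5 gives the Kuhn-Tucker conditions. Two points in the wording of [8] need correction, and they are explained in Remarks 3.1 and 5.1. Numbers of statements in [8] refer to its preprint version.

## 2. Preliminaries

Throughout, $X$ is a real normed space with dual $X^*$, and cones contain the origin. For a cone $K\subset X$, put
$$K^*=\{\xi\in X^*:\langle\xi,v\rangle\ge0\ \text{ for all } v\in K\}.$$
By the definition of the weak\* topology, the sets
$$\{\eta\in X^*:|\langle\eta-u,v\rangle|<1\ \text{ for all }v\in F\},\qquad F\subset X\text{ finite},\quad 0\in F=-F, \tag{1}$$
form a base of neighbourhoods of $u\in X^*$. A tolerance $\varepsilon$ in place of $1$ is obtained by rescaling $F$.

Given $C\subset X$ and real functions $f_k,g_j,h_\ell$ on $X$, we study the program
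$$\text{(VP)}\qquad \min\,(f_1(x),\dots,f_p(x))\quad\text{subject to}\quad g_j(x)\le0\ (j\le q),\quad h_\ell(x)=0\ (\ell\le r),\quad x\in C,$$
with feasible set $M$. A point $\bar x\in M$ is a *local efficient solution* if it has a neighbourhood containing no $x\in M$ such that $f_k(x)\le f_k(\bar x)$ for all $k$, with at least one inequality strict. We write
$$I(\bar x)=\{j:g_j(\bar x)=0\},\qquad Q^i=\{x\in M: f_k(x)\le f_k(\bar x)\text{ for all }k\ne i\}.$$

For $S\subset X$, the contingent cone $T(S;\bar x)$ consists of the vectors $v$ for which there are $t_n\downarrow0$ and $v_n\to v$ with $\bar x+t_nv_n\in S$. Requiring $v_n=v$ gives the sequential radial cone $Z(S;\bar x)$.

A function $\varphi$ is *Hadamard differentiable* at $\bar x$, with derivative $\nabla\varphi(\bar x)\in X^*$, if
$$\frac{\varphi(\bar x+t_nv_n)-\varphi(\bar x)}{t_n}\to\langle\nabla\varphi(\bar x),v\rangle\qquad\text{whenever }t_n\downarrow0,\ v_n\to v.$$
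It is *Gâteaux differentiable* if this is required only for $v_n=v$.

The only theorem we quote is the geometric Hahn-Banach theorem, in the following form.

**Proposition 2.1** [1, Theorem 1.7]. *In a real normed space, let $P$ be a nonempty compact convex set and $N$ a closed convex cone, with $P\cap N=\emptyset$. Then some continuous linear functional is negative on $P$ and nonnegative on $N$.*

Indeed, the cited theorem gives a functional $\phi$ with $\max_P\phi<\inf_N\phi$, and a finite infimum over a cone is $0$.

## 3. Alternative theorems

Let $a_k,b_j,c_\ell\in X^*$ $(k\le p,\ j\le s,\ \ell\le r)$, and let $K\subset X$ be a cone. List the functionals as
$$(u_1,\dots,u_m)=(a_1,\dots,a_p,\ b_1,\dots,b_s,\ c_1,\dots,c_r,\ -c_1,\dots,-c_r).$$
For $i\le p$, put
$$G_i=-\sum_{k\ne i}\mathbb R_+u_k,\qquad H_i=K^*+G_i,$$
and consider the system
$$(S_i)\qquad v\in K,\qquad \langle u_i,v\rangle<0,\qquad\langle u_k,v\rangle\le0\quad(k\le m,\ k\ne i).$$

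**Theorem 3.1.** *Let $K$ be a closed convex cone, and let $H_1,\dots,H_p$ be weak\* closed. Then the following are equivalent:*

(i) *None of the systems $(S_1),\dots,(S_p)$ has a solution.*

(ii) *There are $\lambda_k>0$, $\mu_j\ge0$ and $\nu_\ell\in\mathbb R$ such that*
$$\sum_{k=1}^p\lambda_k\langle a_k,v\rangle+\sum_{j=1}^s\mu_j\langle b_j,v\rangle+\sum_{\ell=1}^r\nu_\ell\langle c_\ell,v\rangle\ge0\qquad(\forall\,v\in K). \tag{2}$$

**Remark 3.1.** This is Theorem 3.1 of [8], without the unneeded requirement that $K$ lie in a contingent cone. The system $(S_i)$ is the system (1)-(5) there.

The closedness assumptions also agree. A functional that is nonnegative on $\ker a$ vanishes there, so it is a multiple of $a$. Hence $(\ker a)^*=\mathbb Ra$ and $\{v:\langle a,v\rangle\le0\}^*=-\mathbb R_+a$, and $H_i$ is the set in assumption (b) of that theorem.

The statement in [8] reads "exactly one of" (i) and (ii), but what is proved and used there is their equivalence. Both hold, for instance, when all the functionals are zero. The alternative is between (ii) and the negation of (i).

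*Proof of Theorem 3.1.* (i) ⇒ (ii). Write $Uv=(\langle u_k,v\rangle)_{k\le m}$, and let $e_i$ be the $i$th unit vector of $\mathbb R^m$. Fix $i\le p$ and a finite set $F\subset X$ with $0\in F=-F$. In $X\times\mathbb R^m$, the polytope
$$P=\{(v,\,-Uv-e_i):v\in\operatorname{conv}F\}$$
misses the closed convex cone $K\times\mathbb R^m_+$, because a vector $v\in K$ with $Uv\le-e_i$ would solve $(S_i)$. Proposition 2.1 gives a functional $(\xi,y)\in K^*\times\mathbb R^m_+$ that is negative on $P$. Thus
$$\Big\langle\xi-\sum_{k=1}^m y_ku_k,\ v\Big\rangle<y_i\qquad(\forall\,v\in F).$$
Taking $v=0$ shows that $y_i>0$, so we may scale $(\xi,y)$ to make $y_i=1$. Then $\eta=\xi-\sum_{k\ne i}y_ku_k$ lies in $H_i$ and, as $F=-F$,
$$|\langle\eta-u_i,v\rangle|<1\qquad(\forall\,v\in F).$$
Since $F$ was arbitrary, every neighbourhood (1) of $u_i$ meets $H_i$. By closedness, $u_i\in H_i$, that is,
$$u_i+\sum_{k\ne i}y_{ik}u_k\in K^*\qquad\text{for some }y_{ik}\ge0.$$
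Add these relations for $i=1,\dots,p$. We obtain a nonnegative combination of $u_1,\dots,u_m$ that lies in $K^*$ and gives each $a_k$ a coefficient at least $1$. Merging the terms in $c_\ell$ and $-c_\ell$ yields (2).

(ii) ⇒ (i). A solution of some $(S_i)$ would make the left side of (2) negative. □

The proof of the main theorem is now complete. To recover the variants in [8], put
$$E_i=\{v\in X:\langle u_k,v\rangle\le0\text{ for all }k\ne i\}.$$

**Theorem 3.2.** *For each $i\le p$, the cone $G_i$ is weak\* closed and equals $E_i^*$. Consequently, (i) and (ii) are equivalent whenever $K$ is a closed convex cone and each $E_i^*+K^*$ is weak\* closed.*

*Proof.* Closedness follows from the classical reduction to independent generators (cf. [3, Fact 2.10], [7]). Represent an element of $G_i$ with as few nonzero coefficients as possible. The generators used are linearly independent. Otherwise, subtracting a suitable multiple of a linear relation would remove one of them while keeping all the signs.

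So $G_i$ is a finite union of cones $-\sum_{k\in J}\mathbb R_+u_k$ with $(u_k)_{k\in J}$ independent. For such $J$, choose $x_k\in X$ with $\langle u_j,x_k\rangle=\delta_{jk}$ $(j,k\in J)$. The corresponding cone is defined by the weak\* closed conditions
$$\eta=\sum_{k\in J}\langle\eta,x_k\rangle u_k,\qquad\langle\eta,x_k\rangle\le0\quad(k\in J).$$
Hence $G_i$ is weak\* closed.

Clearly $G_i\subset E_i^*$. Conversely, let $a\in E_i^*$. Apply Theorem 3.1 with the cone $X$, the single objective functional $a$, and the inequality functionals $u_k$ $(k\ne i)$. The set required to be closed is $G_i$, and (i) holds by the choice of $a$. Since $X^*$ contains no nonzero functional that is nonnegative on all of $X$, we get $\lambda a+\sum_{k\ne i}\mu_ku_k=0$ with $\lambda>0$ and $\mu_k\ge0$. Thus $a\in G_i$.

It follows that $H_i=E_i^*+K^*$, and Theorem 3.1 gives the last assertion. □

For $\dim X<\infty$ this gives [8, Theorem 3.2]. The case $K=X$ is Tucker's theorem [8, Corollary 3.2], here in any normed space.

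**Corollary 3.1.** *Let $K=X$. Then (i) holds if and only if*
$$\sum_k\lambda_ka_k+\sum_j\mu_jb_j+\sum_\ell\nu_\ell c_\ell=0$$
*for some $\lambda_k>0$, $\mu_j\ge0$ and $\nu_\ell\in\mathbb R$.*

*Proof.* Here $K^*=\{0\}$, so $H_i=G_i$ is weak\* closed and Theorem 3.1 applies. □

## 4. Constraint qualifications and efficiency

Let $\bar x\in M$. In this section and the next, the functions $f_k$, $g_j$ $(j\in I(\bar x))$ and $h_\ell$ are Gâteaux differentiable at $\bar x$, and the notation of Section 3 refers to
$$a_k=\nabla f_k(\bar x),\qquad b_j=\nabla g_j(\bar x)\quad(j\in I(\bar x)),\qquad c_\ell=\nabla h_\ell(\bar x).$$
Let $L=\{v\in X:\langle u_k,v\rangle\le0\text{ for all }k\le m\}$ be the linearized cone. For a cone $K$, consider two conditions of Abadie type:

**(T)** $K\cap L\subset\bigcap_{i=1}^pT(Q^i;\bar x)$, and $f_1,\dots,f_p$ are Hadamard differentiable at $\bar x$.

**(Z)** $K\cap L\subset\bigcap_{i=1}^pZ(Q^i;\bar x)$.

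**Theorem 4.1.** *If $\bar x$ is a local efficient solution of* (VP) *and* (T) *or* (Z) *holds, then none of the systems $(S_i)$ has a solution.*

*Proof.* Suppose that $v$ solves $(S_i)$. Then $v\in K\cap L$, so there are $t_n\downarrow0$ and $v_n\to v$ with $x_n=\bar x+t_nv_n\in Q^i$. Under (Z) we take $v_n=v$. In both cases
$$\frac{f_i(x_n)-f_i(\bar x)}{t_n}\to\langle a_i,v\rangle<0.$$
For large $n$, the feasible point $x_n$ therefore decreases $f_i$ and increases no other objective. Since $x_n\to\bar x$, this contradicts local efficiency. □

## 5. Kuhn-Tucker conditions with positive multipliers

**Theorem 5.1.** *Let $\bar x$ be a local efficient solution of* (VP) *at which $f_k$, $g_j$ $(j\in I(\bar x))$ and $h_\ell$ are Gâteaux differentiable. Let $K$ be a closed convex cone such that each $H_i$ (equivalently, each $E_i^*+K^*$) is weak\* closed, and suppose that* (T) *or* (Z) *holds. Then there are $\lambda_k>0$, $\mu_j\ge0$ and $\nu_\ell\in\mathbb R$ such that*
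$$\sum_{k=1}^p\lambda_k\nabla f_k(\bar x)+\sum_{j\in I(\bar x)}\mu_j\nabla g_j(\bar x)+\sum_{\ell=1}^r\nu_\ell\nabla h_\ell(\bar x)\in K^*, \tag{3}$$
$$\mu_jg_j(\bar x)=0\qquad(j=1,\dots,q).$$

*Proof.* Theorem 4.1 gives condition (i) of Theorem 3.1, and (ii) is (3). Set $\mu_j=0$ for $j\notin I(\bar x)$. □

**Corollary 5.1.** *For $K=X$, the closedness assumption in Theorem 5.1 can be omitted, and the sum in* (3) *is zero.*

*Proof.* Use Corollary 3.1 in place of Theorem 3.1. □

**Remark 5.1.** Section 5 of [8] works with a closed convex cone $K\subset T(C;\bar x)$ and with the identities
$$df_k(\bar x;v)=\langle\nabla f_k(\bar x),v\rangle\qquad(v\in X),$$
where $d$ denotes the Hadamard directional derivative, and likewise for the constraints. The qualification (14) of [8] then reads
$$T(C;\bar x)\cap L\subset\bigcap_{i=1}^pT(Q^i;\bar x),$$
so (T) holds. Theorem 5.1 and Corollary 5.1 therefore contain Theorems 5.1 and 5.2 and Corollaries 5.1 and 5.2 of [8] in that setting. Condition (Z) covers the radial version in [8, Remark 5.1(b)]. We need neither the identities for the constraints nor continuity of the inactive $g_j$.

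In [8] the identities are presented as consequences of Gâteaux differentiability. For the objectives they have to be assumed, as they are in (T). Without them the conclusion is false, as the following example shows.

**Example 5.1.** Let $X=C=K=\mathbb R^2$ and $\bar x=0$, with the single constraint $h(x)=x_2-x_1^2=0$. Define
$$f_1(x)=f_2(x)=\begin{cases}0,&x_2=x_1^2,\\ x_1,&x_2\ne x_1^2.\end{cases}$$
The objectives vanish on the parabola $M$, so $\bar x$ is efficient and $Q^1=Q^2=M$. An open ray from the origin meets $M$ at most once. Hence both objectives are Gâteaux differentiable at $0$, with derivative $(1,0)$.

The function $h$ is smooth, $\nabla h(0)=(0,1)$, and $T(Q^i;0)=\{v:v_2=0\}$. So the qualification (14) of [8] holds, whether it is written with Hadamard or with Gâteaux derivatives. The cones $H_i=G_i$ are closed by Theorem 3.2. Yet (3) would require
$$(\lambda_1+\lambda_2)(1,0)+\nu(0,1)=0,$$
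which is impossible for $\lambda_1,\lambda_2>0$.

## References

1. H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, New York, 2011.
2. B. D. Craven and J. J. Koliha, *Generalizations of Farkas' theorem*, SIAM J. Math. Anal. **8** (1977), 983-997.
3. F. Deutsch, H. Hundal and L. Zikatanov, *Some applications of the Hahn-Banach separation theorem*, arXiv:1712.10250.
4. G. Giorgi, B. Jiménez and V. Novo, *On constraint qualifications in directionally differentiable multiobjective optimization problems*, RAIRO Oper. Res. **38** (2004), 255-274.
5. I. V. Girsanov, *Lectures on Mathematical Theory of Extremum Problems*, Springer, Berlin, 1972.
6. J. M. Harrison and S. R. Pliska, *Martingales and stochastic integrals in the theory of continuous trading*, Stochastic Process. Appl. **11** (1981), 215-260.
7. W. Kager, *A short simple proof of closedness of convex cones and Farkas' lemma*, arXiv:2208.11678.
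8. D. V. Luu and M. H. Nguyen, *On alternative theorems and necessary conditions for efficiency*, preprint; published in Optimization **58** (2009), 49-62.
9. T. Maeda, *Constraint qualifications in multiobjective optimization problems: Differentiable case*, J. Optim. Theory Appl. **80** (1994), 483-500.
10. C. Pouchol, E. Trélat and C. Zhang, *Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel-Rockafellar duality*, arXiv:2603.11859.
11. V. Preda and I. Chitescu, *On constraint qualification in multiobjective optimization problems: Semidifferentiable case*, J. Optim. Theory Appl. **100** (1999), 417-433.
12. A. W. Tucker, *Dual systems of homogeneous linear relations*, in: Linear Inequalities and Related Systems, Ann. of Math. Stud. **38**, Princeton Univ. Press, 1956, 3-18.
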